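\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\Jl}{\mathcal J_\lambda}
\newcommand{\Js}{J^\star}
\newcommand{\Ja}{J^{+}}
\newcommand{\Jn}{J^{\mathcal N}}
\newcommand{\ls}{\lambda^\star}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{What Noise Should an Information Bottleneck Encoder Add?\\
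The Gaussian Factorization Beyond Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian data, the information bottleneck (IB) is solved at every budget by rescaling fixed features and adding fixed noise. On a noisy XOR, Tavakoli and Bose found that Gaussian noise is suboptimal and that another noise restores optimality. We ask whether a suitable noise always exists, and show that it almost never does. Suppose that there are finitely many labels and that no input rules out a label. Unless the label posteriors lie on an elliptic cylinder or on two parallel hyperplanes, the encoders $T=f(X)+\xi$ are bounded away from the IB optimum at every budget where that optimum is informative. The gap is uniform over the feature map, the latent dimension and the law of the noise. With two labels, additive noise is optimal at such a budget if and only if the posterior takes two values. For almost every finite source with at least twice as many inputs as labels, additive noise also collapses early: on an interval of budgets the optimum is informative, yet no additive encoder beats a constant. Two positive results complete the picture. For finite inputs, one scalar feature, one noise law and one gain approximate the best additive encoder at all budgets simultaneously. For every source with finitely many labels, Gaussian noise matches the optimal objective once the price of rate is divided by an absolute constant.
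\end{abstract}

\section{Introduction}\label{sec:intro}
The IB \cite{tishby99} minimizes $H(Y|T)+\lambda I(X;T)$ over all channels from an input $X$ to a code $T$, where $Y$ is a label and $\lambda=1/\beta$ sets the budget. For jointly Gaussian data the solution \cite{chechik05} has the form
\begin{equation}\label{eq:factor}
T=D(\beta)\,F(X)+\xi ,
\end{equation}
with $D(\beta)$ diagonal and with $F$ and the law of $\xi$ independent of the budget. Tavakoli and Bose \cite{tb26} extend the first half of this picture: any sufficient $F$ serves all budgets, provided it is followed by an unrestricted compressor. We study the second half: \emph{can the compressor still be taken to add independent noise?}

\paragraph{The XOR clue.}
In the noisy XOR of \cite{tb26} the sufficient statistic is one bit. Adding Gaussian noise to that bit leaves a positive gap, while flipping it at random is optimal. A flip is additive noise on $\Z_2$. The example therefore suggests that \eqref{eq:factor} is the right architecture, and that only the law of $\xi$ must be adapted to the data.

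\paragraph{Additive compressors.}
We test this suggestion in its most generous form,
\begin{equation}\label{eq:add}
T=f(X)+\xi,\qquad \xi\text{ independent of }(X,Y).
\end{equation}
The sum is taken in any abelian Polish group, $f$ is any measurable map, $\xi$ has any law, and all three may change with the budget. This covers learned noise in $\R^m$, input-independent bit flips, phase noise and deterministic encoders. What defeats the class is that translations commute. A nearly optimal channel is nearly an exponential family in the label posterior, with a bounded natural parameter. For an additive channel, commutativity makes this parameter solve convolution equations on a lattice. A Liouville property then makes it constant, so the channel carries no information.

\paragraph{Questions and contributions.}
\textbf{(Q1) Exactness:} for which sources do additive compressors approach the IB optimum? \textbf{(Q2) Cost:} how much is lost by additivity, and how much more by letting only a gain depend on the budget?
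\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{An obstruction for every noise law (Q1).} A geometric condition on the posteriors forces a positive gap at every informative budget (Theorem~\ref{thm:gap}). For two labels and positive posteriors the answer is complete (Corollary~\ref{cor:binary}). Generically, additive compressors collapse strictly before the IB does (Theorem~\ref{thm:collapse}, Proposition~\ref{prop:generic}).
\item \textbf{What survives (Q2).} For finite inputs, gain-only control costs nothing beyond additivity (Theorem~\ref{thm:gain}). Gaussian noise costs at most an absolute factor in rate (Theorem~\ref{thm:const}), and at most a factor $140$ in the collapse threshold (Corollary~\ref{cor:140}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Known comparisons between restricted encoders and the IB optimum.}
\label{tab:position}
\begin{tabular}{@{}L{3.5cm}L{3.6cm}L{4.4cm}L{3cm}@{}}\toprule
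Work & Source & Encoders & Finding\\\midrule
Chechik et al.\ \cite{chechik05} & Gaussian & linear, Gaussian noise & optimal\\
Tavakoli, Bose \cite{tb26} & noisy XOR & scalar gain, Gaussian noise & positive gap\\
Park et al.\ \cite{park26} & stable, not Gaussian & linear, stable noise & not optimal\\
Bansal et al.\ \cite{bansal26} & common support & deterministic, time-shared & positive gap\\\midrule
\textbf{This paper} & positive, phase-rigid posteriors & any features, any additive noise, any dimension & positive gap; generic early collapse\\
\bottomrule\end{tabular}
\end{table}

\section{Problem formulation and related work}\label{sec:prelim}
Information is measured in nats. The input space $\cX$ is standard Borel, the label set $\cY$ has $K\ge2$ elements, and $p_x=P_{Y|X=x}$ is a point of the simplex in $\R^K$. We write $\Pi$ for the support of the law of $p_X$. For a channel with $Y-X-T$ and $\lambda=1/\beta>0$, put
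\[
\Jl(T)=H(Y|T)+\lambda I(X;T).
\]
Let $\Js(\lambda)$, $\Ja(\lambda)$ and $\Jn(\lambda)$ be its infima over all channels, over the additive compressors \eqref{eq:add}, and over those with standard Gaussian noise in some $\R^m$. Then $\Js\le\Ja\le\Jn\le H(Y)$. The \emph{collapse thresholds} $\ls\ge\lambda^+\ge\lambda^{\mathcal N}$ are the suprema of $I(T;Y)/I(X;T)$ over the three classes, with $0<I(X;T)<\infty$. A class has value below $H(Y)$ exactly when $\lambda$ is below its threshold. We call the budgets $\lambda<\ls$ \emph{informative}. Sections~\ref{sec:two} and~\ref{sec:obstruction} use the assumption
\begin{equation}\tag{P}\label{P}
p_x(y)>0\quad\text{for all $x$ and $y$}.
\end{equation}
No uniform lower bound is required.

\paragraph{The excess objective.}
The next lemma is the usual rate--distortion duality \cite{csiszar74}, in the form we need. For $q$ in the simplex let $\kappa(x,q)=\prod_yq(y)^{\beta p_x(y)}\in[0,1]$. Under \eqref{P} it is continuous in $q$ and vanishes exactly on the boundary.

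\begin{lemma}[Excess as a divergence]\label{lem:dual}
Assume \eqref{P} and fix $\lambda$. There is a probability measure $\nu$ on the simplex such that $Z(x)=\int\kappa(x,q)\,\nu(dq)>0$ and:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $\Gamma(q)=\E[\kappa(X,q)/Z(X)]$ is continuous, at most $1$, and zero on the boundary;
\item the channel $P(dq|x)=\kappa(x,q)\nu(dq)/Z(x)$ attains $\Js(\lambda)$;
\item every channel with $I(X;T)<\infty$ satisfies $\beta[\Jl(T)-\Js(\lambda)]=\E\log(dP_{XT}/d\widetilde P)$, where
\[
\widetilde P(dx,dt)=\frac{\kappa(x,q_t)}{Z(x)}P_X(dx)P_T(dt),\qquad q_t=P_{Y|T=t}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Fatou's lemma, $\E\log Z(X)$ is upper semicontinuous in $\nu$. It is finite for the point mass at the uniform distribution. Let $\nu$ be a maximizer. It charges the interior, so $Z>0$. Comparison with $(\nu+s\delta_q)/(1+s)$ gives $\E\log(1+s\kappa(X,q)/Z(X))\le\log(1+s)$. Dividing by $s\downarrow0$ yields $\Gamma\le1$. For uniform $q$ this says $\E[1/Z]\le K^\beta$, and dominated convergence completes (i).

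For any channel of finite rate, $\E\log\kappa(X,q_T)=-\beta H(Y|T)$, so
\[
\E\log(dP_{XT}/d\widetilde P)=\beta\Jl(T)+\E\log Z(X).
\]
This is nonnegative because $\widetilde P$ has mass $\E\Gamma(q_T)\le1$. For the channel in (ii), the variational bound with prior $\nu$ and decoder $q$ gives $\beta\Jl\le\E\log(\kappa/Z)-\E\log\kappa=-\E\log Z$. Hence $\beta\Js=-\E\log Z$, and (ii) and (iii) follow.
\end{proof}

\paragraph{Related work.}
\emph{Restricted encoders:} Gaussian encoders are standard in variational and nonlinear IB \cite{alemi17,kolchinsky19}. The closest suboptimality results are in Table~\ref{tab:position}. Those of \cite{tb26,park26} fix both the source model and the noise family. That of \cite{bansal26} holds for general sources and at each interior rate, but its encoders have no hidden noise. The threshold $\ls$ is studied in \cite{agkn13,wu19}.
\emph{Location families:} Dynkin \cite{dynkin51} and Ferguson \cite{ferguson62} determined which location families on the line are exponential families. There all shifts are present and the identity is exact. Here there are finitely many unknown shifts in an unknown group, and the identity holds only approximately. In differential privacy, Awan and Vadhan \cite{av23} realize symmetric binary experiments by additive noise; Section~\ref{sec:two} uses their recursion. Awan and Dong \cite{ad22} show that pure differential privacy has no multivariate canonical noise, an obstruction for one particular trade-off function.
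\emph{Tools:} Lemma~\ref{lem:liouville} adapts the classical proof that a point is a set of spectral synthesis \cite[Ch.~7]{rudin62}. For three collinear posteriors it is a local form of the Choquet--Deny theorem \cite{cd60}. Section~\ref{sec:const} uses the strong functional representation lemma \cite{li18} and the link between hypercontractivity and relative entropy \cite{ag76}.

\section{Two-valued posteriors: where a change of noise suffices}\label{sec:two}
We first explain the XOR example. Neither its symmetry nor the group $\Z_2$ is needed.

\begin{proposition}[Two posteriors]\label{prop:two}
Assume \eqref{P} and $|\Pi|=2$, and let $U\in\{0,1\}$ indicate the value of $p_X$. For every $\lambda<\ls$ there is a real noise $\xi$ such that $T=U+\xi$ attains $\Js(\lambda)$.
\end{proposition}
\begin{proof}
The channel of Lemma~\ref{lem:dual}(ii) depends only on $U$. Its two output laws $P_0,P_1$ are equivalent, and they differ because $\lambda<\ls$. Let $g>0$ be the quantile function of $dP_1/dP_0$ under $P_0$, and let $G(v)=\int_0^vg$. Then $G$ is a convex increasing homeomorphism of $[0,1]$ with $G(v)<v$ on $(0,1)$.

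Let $\Psi$ increase linearly from $G(1/2)$ to $1/2$ on $[0,1]$, and extend it to $\R$ by $\Psi(t-1)=G(\Psi(t))$. Since $G$ has no interior fixed point, $\Psi$ is a continuous, strictly increasing distribution function. Give $\xi$ this distribution. Then $\Psi(U+\xi)$ is uniform given $U=0$ and has density $g$ given $U=1$. Its likelihood ratio under $U=0$ thus has the same law as that of the optimal channel. This law determines the law of the posterior of $U$, and hence $\Jl$.
\end{proof}

\section{Obstruction theory: phase rigidity}\label{sec:obstruction}
\begin{definition}[Phase rigidity]
A subset of the simplex is \emph{phase-rigid} if every function $p\mapsto\ip ap=\sum_ya_yp(y)$, $a\in\mathbb C^K$, that has modulus one on the set is constant on it.
\end{definition}
A nonconstant affine map to $\mathbb C$ has real rank one or two. A set that is not phase-rigid therefore lies, within its affine hull, on two parallel hyperplanes or on a cylinder over an ellipse. In particular, a collinear set of at least three points is phase-rigid. So is any set with nonempty interior in its affine hull, such as $\Pi$ for Gaussian classes with a common covariance and affinely independent means.

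\begin{definition}[Good outputs]\label{def:good}
Fix inputs $x_0,\dots,x_n$. A compact set $\cS\subset\R^n$ is \emph{admissible} if it lies in a translate of the subspace
$\{(\ip\theta{p_{x_i}-p_{x_0}})_{i=1}^n:\theta\in\R^K\}$.
Given a channel, write $P_i=P_{T|X=x_i}$. For $0<\eta\le1$, an output $t$ is \emph{$\eta$-good} if the densities of $P_0,\dots,P_n$ with respect to a dominating measure are all positive at $t$, and
\[
\ell(t)=\Big(\log\frac{dP_i}{dP_0}(t)\Big)_{i=1}^n
\]
is within $\eta$ of $\cS$ in the maximum norm. Other outputs are \emph{bad}. Put
\[
b_\eta=\sum_{i=0}^nP_i(\text{bad}),\qquad B=1+\max_{s\in\cS}|s|_\infty .
\]
\end{definition}
Thus $|\ell|_\infty\le B$ at every good output.

\begin{lemma}[Nearly optimal channels]\label{lem:near}
Assume \eqref{P} and $\lambda<\ls$. For every sequence of channels with $\Jl\to\Js(\lambda)$ there are a subsequence and a set $\cX_0\subset\{x:p_x\in\Pi\}$ of full measure such that, along the subsequence,
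\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item any $x_0,\dots,x_n\in\cX_0$ have an admissible set for which $b_\eta\to0$ for every $\eta$;
\item for some $x_0,x_1\in\cX_0$, $\|P_0-P_1\|_1$ does not tend to zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c\le1$ be the mass of $\widetilde P$. By Lemma~\ref{lem:dual}, $\KL(P_{XT}\|\widetilde P/c)-\log c\to0$. Hence $c=\E\Gamma(q_T)\to1$, and $\|P_{XT}-\widetilde P\|_1\to0$ by Pinsker's inequality. Put $w_x=dP_{T|X=x}/dP_T$ and $\tilde w_x(t)=\kappa(x,q_t)/Z(x)$. Along a subsequence, $\|w_x-\tilde w_x\|_{L^1(P_T)}\to0$ for all $x$ in a set $\cX_0$ as in the statement.

(i) The set $\mathcal Q=\{\Gamma\ge1/2\}$ is compact and avoids the boundary, and $P_T(q_T\notin\mathcal Q)\le2(1-c)\to0$. Take
\[
\cS=\Big\{\Big(\beta\ip{\log q}{p_{x_i}-p_{x_0}}+\log\frac{Z(x_0)}{Z(x_i)}\Big)_{i=1}^n:q\in\mathcal Q\Big\}.
\]
On $\{q_t\in\mathcal Q\}$ each $\tilde w_{x_i}$ is bounded below by a positive constant, and the vector $(\log(\tilde w_{x_i}/\tilde w_{x_0}))_i$ lies in $\cS$. So $P_T(\text{bad})\to0$. Finally, $P_i(\text{bad})\le P_T(\text{bad})/Z(x_i)+\|w_{x_i}-\tilde w_{x_i}\|_1\to0$.

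(ii) Otherwise, fix $x_0\in\cX_0$. Dominated convergence gives $\|P_{T|Y=y}-P_0\|_1\to0$ for each $y$. Then $H(Y|T)\to H(Y)$, which contradicts $\Js(\lambda)<H(Y)$.
\end{proof}

\subsection{What commutativity forces}
In the next two lemmas $\{p_{x_0},\dots,p_{x_n}\}$ is phase-rigid and $\cS$ is admissible. Let $e_1,\dots,e_n$ be the basis of $\Z^n$, let $e_0=0$, and write $\nabla h(k)=(h(k+e_i)-h(k))_{i=1}^n$.

\begin{lemma}[Local Liouville property]\label{lem:liouville}
For every $\delta>0$ there are $\eta_0\in(0,1]$ and an integer $R\ge1$ with the following property. If $\nabla h(k)$ is defined and within $\eta_0$ of $\cS$ for all $k\in\Z^n$ with $|k|_1\le R$, then $|\nabla h(0)-\nabla h(-e_j)|_\infty\le\delta$ for every $j$.
\end{lemma}
\begin{proof}
\emph{Step 1 (one common zero).} Let $\mathcal C$ be a basis of the space of $c\in\R^{n+1}$ with $\sum_{i=0}^nc_ip_{x_i}=0$. Such vectors satisfy $\sum_ic_i=0$, so $s\mapsto\sum_{i\ge1}c_is_i$ is constant on $\cS$. On the torus $|z_1|=\dots=|z_n|=1$, with $z_0=1$, define
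\[
\hat c(z)=\sum_{i=0}^nc_iz_i=\sum_{i=1}^nc_i(z_i-1),\qquad \sigma=\sum_{c\in\mathcal C}|\hat c|^2 .
\]
If $\sigma(z)=0$, linear algebra gives $a\in\mathbb C^K$ with $z_i=\ip a{p_{x_i}}$ for $0\le i\le n$. Phase rigidity then gives $z=(1,\dots,1)$.

\emph{Step 2 (division).} Let $\|\cdot\|$ be the $\ell^1$ norm of the Fourier coefficients, which is submultiplicative. We claim that for each $j$ and $\varepsilon>0$ there are Laurent polynomials $a_c$ and $r$ with
\begin{equation}\label{eq:division}
1-z_j^{-1}=\sum_{c\in\mathcal C}a_c\hat c+r,\qquad\|r\|\le\varepsilon .
\end{equation}
Take a smooth $\chi$ supported in $[-1,1]^n$ and equal to $1$ near $0$. Set $\chi_N(e^{i\omega})=\chi(N\omega)$ for $\omega\in[-\pi,\pi]^n$. Its Fourier coefficients are $N^{-n}\psi(k/N)$ for a fixed Schwartz function $\psi$. Therefore
\[
\|(1-z_j^{-1})\chi_N\|=N^{-n}\sum_k\big|\psi(k/N)-\psi((k+e_j)/N)\big|=O(1/N).
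\]
Fix $N$ so that this is at most $\varepsilon/2$. By Step~1 the functions $(1-z_j^{-1})(1-\chi_N)\overline{\hat c}/\sigma$ are smooth, so they have finite norm. Multiplied by $\hat c$ and summed over $c$, they give $(1-z_j^{-1})(1-\chi_N)$. Truncating their Fourier series proves \eqref{eq:division}.

\emph{Step 3 (application).} Let $z_i$ act on functions as the shift $k\mapsto k+e_i$. Take $\varepsilon=\delta/(2B)$, and take $R$ larger than $|k|_1$ for every monomial $z^k$ occurring in the $a_c$ and $r$, for every $j$. Put $u=(z_i-1)h$, so that $|u|\le B$ on the ball of radius $R$. On this ball $\hat ch$ is within $\eta_0|c|_1$ of a constant. Shifts commute, so $\hat cu=(z_i-1)\hat ch$ is at most $2\eta_0|c|_1$ in absolute value on the ball of radius $R-1$. Applying \eqref{eq:division} to $u$ at the origin gives
\[
|u(0)-u(-e_j)|\le 2\eta_0\sum_{c}\|a_c\|\,|c|_1+\delta/2 .
\]
For small $\eta_0$ this is at most $\delta$, for all $i$ and $j$.
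\end{proof}

The next lemma says that if an additive channel has few bad outputs, then changing the input while holding the noise fixed hardly changes the likelihood ratios.

\begin{lemma}[Common-noise coupling]\label{lem:coupling}
For every $\delta>0$ there are $\eta_0>0$ and $C<\infty$ such that the following holds for every additive compressor and every $\eta\le\eta_0$. Put $T_i=f(x_i)+\xi$. With probability at least $1-Cb_\eta$, all of $T_0,\dots,T_n$ are $\eta$-good and $|\ell(T_j)-\ell(T_0)|_\infty\le\delta$ for every $j$.
\end{lemma}
\begin{proof}
Take $\eta_0$ and $R$ from Lemma~\ref{lem:liouville}. Absorb $f(x_0)$ into $\xi$, so that $f(x_0)=0$. For $k\in\Z^n$ let $k\cdot f=\sum_ik_if(x_i)$, and let $\mu_k$ be the law of $\xi+k\cdot f$. Thus $P_i=\mu_{e_i}$. Use the dominating measure $m=\sum_k2^{-|k|_1}\mu_k$, and put $g_k=d\mu_k/dm$.

Translation by $k\cdot f$ sends $\mu_{e_i}$ to $\mu_{k+e_i}$, and sends $m$ to an equivalent measure. Hence, for $m$-almost every $t$, the vectors $(g_{k+e_i}(t))_{i=0}^n$ and $(g_{e_i}(t-k\cdot f))_{i=0}^n$ differ by a positive factor. Let $E_k=\{t:t-k\cdot f\text{ is bad}\}$ and $h_t(k)=\log g_k(t)$. We obtain
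\begin{equation}\label{eq:shift}
\nabla h_t(k)=\ell(t-k\cdot f)\quad\text{for }t\notin E_k,
\qquad\sum_{i=0}^n\mu_{k+e_i}(E_k)=b_\eta .
\end{equation}

Suppose $t\in E_k$ for some $k$ with $|k|_1\le R$, and choose such a $k$ of least norm. We claim that
\begin{equation}\label{eq:harnack}
g_0(t)\le e^{BR}\sum_{i=0}^ng_{k+e_i}(t).
\end{equation}
This is clear for $k=0$. Otherwise write $k=k'\pm e_i$ with $|k'|_1=|k|_1-1$. At all sites of smaller norm than $k$ we have $|\nabla h_t|_\infty\le B$. Following a shortest path gives $h_t(k')\ge h_t(0)-B(R-1)$. If $k=k'-e_i$, this proves \eqref{eq:harnack}, since $k'=k+e_i$. If $k=k'+e_i$, use also $h_t(k)\ge h_t(k')-B$.

Integrating \eqref{eq:harnack} and using \eqref{eq:shift},
\[
\mu_0\Big(\bigcup_{|k|_1\le R}E_k\Big)\le(2R+1)^ne^{BR}\,b_\eta=:Cb_\eta .
\]
When $\xi$ is outside this union, Lemma~\ref{lem:liouville} applies to $h_\xi$. By \eqref{eq:shift}, $\nabla h_\xi(0)=\ell(T_0)$ and $\nabla h_\xi(-e_j)=\ell(T_j)$.
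\end{proof}

\subsection{A gap at every informative budget}
\begin{theorem}[No additive noise closes the gap]\label{thm:gap}
If \eqref{P} holds and $\Pi$ is phase-rigid, then $\Ja(\lambda)>\Js(\lambda)$ for every $0<\lambda<\ls$.
\end{theorem}
\begin{proof}
Suppose that a sequence of additive compressors has $\Jl\to\Js(\lambda)$. Take the subsequence, the set $\cX_0$ and the points $x_0,x_1$ of Lemma~\ref{lem:near}. The set $\{p_x:x\in\cX_0\}$ is dense in $\Pi$. We can therefore add points $x_2,\dots,x_n\in\cX_0$ so that the matrices $p_{x_i}p_{x_i}^\top$ span every $pp^\top$ with $p\in\Pi$. The expression $|\ip ap|^2-\ip{\mathbf 1}p^2$ is linear in $pp^\top$. If it vanishes at each $p_{x_i}$, it vanishes on $\Pi$. So $\{p_{x_0},\dots,p_{x_n}\}$ is phase-rigid.

Take $\cS$ from Lemma~\ref{lem:near}(i). Fix $\delta>0$ and apply Lemma~\ref{lem:coupling} with $\eta=\eta_0$. For $\Phi=\ell_1\mathbf 1_{\rm good}$,
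\[
\E_{P_0}\big[(e^{\ell_1}-1)\ell_1\mathbf 1_{\rm good}\big]=\E[\Phi(T_1)-\Phi(T_0)]\le\delta+2BCb_\eta .
\]
Since $(e^s-1)^2\le e^B(e^s-1)s$ for $|s|\le B$, the Cauchy--Schwarz inequality gives
\[
\|P_1-P_0\|_1\le b_\eta+\big[e^B(\delta+2BCb_\eta)\big]^{1/2}.
\]
Along the subsequence $b_\eta\to0$ while $C$ is fixed. As $\delta$ is arbitrary and $B$ does not depend on it, $\|P_1-P_0\|_1\to0$. This contradicts the choice of $x_0,x_1$.
\end{proof}

\begin{corollary}[Two labels]\label{cor:binary}
Assume \eqref{P} and $K=2$. For each $0<\lambda<\ls$, $\Ja(\lambda)=\Js(\lambda)$ if and only if $|\Pi|=2$.
\end{corollary}
\begin{proof}
Here $\Pi$ is collinear, and $|\Pi|\ge2$ because $\ls>0$. Apply Proposition~\ref{prop:two} if $|\Pi|=2$ and Theorem~\ref{thm:gap} otherwise.
\end{proof}
The noisy XOR is thus exceptional. If its input is erased with any probability in $(0,1)$, a third posterior appears and no additive noise closes the gap. The same is true for a binary label observed in Gaussian noise.

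Neither hypothesis of Theorem~\ref{thm:gap} can be omitted.

\begin{example}[Posteriors on an ellipse]
Let $X$ be uniform on a finite abelian group and $Y=X+N$ with $N$ independent. Up to a constant, $\Jl$ is the average of $H(Q*P_N)-\lambda H(Q)$ over the posteriors $Q=P_{X|T=t}$. Give $-\xi$ the law of a minimizing $Q$. Every posterior of $T=X+\xi$ is then a translate of that minimizer, so $\Ja=\Js$; compare \cite{ww75}. On $\Z_K$, $K\ge3$, with $P_N(j)\propto2+\cos(2\pi j/K)$, \eqref{P} holds and $\Pi$ consists of $K$ points on an ellipse.
\end{example}

\begin{example}[Posteriors on the boundary]
Let $n\ge2$ and $\alpha>0$. Give the bits $X^n=(X_1,\dots,X_n)$, with sum $X$, the Curie--Weiss law proportional to $\exp\{\alpha^2(X-n/2)^2/2\}$. Let $Y$ be a uniformly chosen bit, so that $p_x(1)=x/n$ and $\Pi$ is phase-rigid. Every channel from $X$ satisfies
\[
nH(Y|T)=\sum_iH(X_i|T)\ge H(X^n|T)=H(X^n)-I(X;T).
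\]
For $T=\alpha(X-n/2)+\xi$ with standard Gaussian $\xi$, the posterior of $X^n$ is proportional to $e^{\alpha T\sum_iX_i}$. It is a product law, so equality holds. The bits are dependent, and hence $\Jn(1/n)=\Js(1/n)=H(X^n)/n<H(Y)$. Here \eqref{P} fails only at $x=0$ and $x=n$.
\end{example}

The compressors trained in \cite{tb26} also have an input-dependent variance, so they need not be additive. Lemma~\ref{lem:near} handles them separately, with no condition on $\Pi$.

\begin{proposition}[Input-dependent Gaussian noise]
Assume \eqref{P} and $0<\lambda<\ls$. The infimum of $\Jl$ over all channels $\mathcal N(\mu(x),\Sigma(x))$ with $\Sigma(x)\succ0$, in all dimensions, exceeds $\Js(\lambda)$.
\end{proposition}
\begin{proof}
Otherwise Lemma~\ref{lem:near} gives Gaussian pairs $(P_0,P_1)$ with $\|P_1-P_0\|_1$ bounded away from zero, and with $|\ell_1|\le B$ with probability tending to one under both laws. Under $P_0$, after diagonalization, $\ell_1$ is a sum of independent Gaussian variables and affine images of noncentral $\chi^2$ variables. It is thus infinitely divisible. A subsequential weak limit is infinitely divisible and bounded, hence a constant $c$. Then $P_1(|\ell_1|\le B)\to e^c$, so $c=0$. Therefore $\|P_1-P_0\|_1=2\E_{P_0}(1-e^{\ell_1})_+\to0$, a contradiction.
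\end{proof}

\subsection{Early collapse}
Let $\cX$ be finite. For a law $Q$ on $\cX$ write $Q_Y=\sum_xQ(x)p_x$. By \cite{agkn13},
\begin{equation}\label{eq:sdpi}
\ls=\sup_{Q\ne P_X}\frac{\KL(Q_Y\|P_Y)}{\KL(Q\|P_X)} .
\end{equation}
By Taylor expansion, the upper limit of this ratio as $Q\to P_X$ is $\rho^2$, the squared maximal correlation of $(X,Y)$. Thus $\ls\ge\rho^2$.

\begin{theorem}[Additive compressors collapse early]\label{thm:collapse}
Let $\cX$ be finite, $P_{XY}>0$, $\Pi$ phase-rigid and $\ls>\rho^2$. Then $\lambda^+<\ls$. Hence $\Js(\lambda)<H(Y)=\Ja(\lambda)$ on the interval $\lambda^+\le\lambda<\ls$.
\end{theorem}
\begin{proof}
Put $D(Q)=\KL(Q\|P_X)$ and $\Lambda(Q)=\ls D(Q)-\KL(Q_Y\|P_Y)\ge0$. With $Q_t=P_{X|T=t}$,
\[
I(X;T)=\E D(Q_T),\qquad \ls I(X;T)-I(T;Y)=\E\Lambda(Q_T).
\]
It suffices to prove $\E D(Q_T)\le C'\,\E\Lambda(Q_T)$ with one constant $C'$ for all additive compressors.

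\emph{Step 1 (zeros of $\Lambda$).} Since $\ls>\rho^2$, there is $c_1>0$ with $\Lambda\ge c_1D$ on an open neighborhood $O$ of $P_X$. The zeros of $\Lambda$ other than $P_X$ therefore form a compact set $\mathcal Z$ disjoint from $O$. At a boundary point of the simplex, $D$ has derivative $-\infty$ towards $P_X$, while $\KL(Q_Y\|P_Y)$ is smooth. So every zero is an interior minimum, and stationarity gives
\[
\ls\log\frac{Q(x)}{P_X(x)}=\Big\langle\log\frac{Q_Y}{P_Y},\,p_x\Big\rangle+\text{const}.
\]
Write $\cX=\{x_0,\dots,x_n\}$, and give an interior $Q$ the coordinates $\log\frac{Q(x_i)P_X(x_0)}{Q(x_0)P_X(x_i)}$. The coordinates of $Q_t$ are $\ell(t)$, and those of $P_X$ are zero. By the last display, the coordinates of the zeros of $\Lambda$ form an admissible set $\cS$.

\emph{Step 2 (useful outputs force bad ones).} Choose $u>0$ such that all points of $\mathcal Z$ have coordinate norm at least $4u$. Put $\gamma=u(1-e^{-u})$ and apply Lemma~\ref{lem:coupling} with $\delta=\gamma/(2n)\le u$. Take $\eta\le\min(u,\eta_0)$ so small that every $Q$ of coordinate norm at most $\eta$ lies in $O$. The good outputs split into a set $A_0$ on which $|\ell|_\infty\le\eta$ and a set $A_1$ on which $|\ell|_\infty\ge3u$. On the event of Lemma~\ref{lem:coupling}, $T_0$ and $T_j$ lie in the same part. Comparing the means of $\ell_j\mathbf 1_{A_1}$ at $T_j$ and $T_0$ gives
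\[
\E_{P_0}\big[(e^{\ell_j}-1)\ell_j\mathbf 1_{A_1}\big]\le\delta P_0(A_1)+2BCb_\eta .
\]
On $A_1$ we have $\sum_j(e^{\ell_j}-1)\ell_j\ge\gamma$. Summing over $j$ yields $P_0(A_1)\le4nBCb_\eta/\gamma$. Also $P_T(A_1)\le e^BP_0(A_1)$ and $b_\eta\le P_T(\text{bad})/\min_xP_X(x)$. Hence $P_T(A_1)\le C_1P_T(\text{bad})$, where $C_1$ depends only on the source.

\emph{Step 3 (conclusion).} Posteriors of bad outputs avoid a fixed neighborhood of the zeros of $\Lambda$. By compactness they satisfy $\Lambda\ge c_2>0$. Splitting over $A_0$, $A_1$ and the bad outputs,
\[
\E D(Q_T)\le\Big(\frac1{c_1}+\frac{(1+C_1)\max D}{c_2}\Big)\,\E\Lambda(Q_T).\qedhere
\]
\end{proof}

\begin{proposition}[The hypotheses are generic]\label{prop:generic}
Let $\cX$ be finite, with $|\cX|\ge2K$, or with $K=2$ and $|\cX|\ge3$. Then Theorems~\ref{thm:gap} and~\ref{thm:collapse} apply to Lebesgue-almost every $P_{XY}$.
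\end{proposition}
\begin{proof}
Positivity holds almost everywhere, and so does phase rigidity when $K=2$. In general, a failure of rigidity is witnessed by a vector $a$ whose entries are not all equal. We may take $a_1$ real, which leaves $2K-1$ real parameters. For each such $a$, the set $|\ip ap|=1$ has dimension at most $K-2$ in the simplex. The non-rigid families $(p_x)_{x\in\cX}$ thus lie in a semialgebraic set of dimension at most $2K-1+|\cX|(K-2)$. This is less than $|\cX|(K-1)$ when $|\cX|\ge2K$.

Next let $u(X),v(Y)$ be standardized and attain the maximal correlation $\rho>0$. For $Q=(1+\varepsilon u)P_X$ we have $Q_Y=(1+\varepsilon\rho v)P_Y$, so
\[
\KL(Q_Y\|P_Y)-\rho^2\KL(Q\|P_X)=\tfrac16\rho^2\varepsilon^3\big(\E u^3-\rho\,\E v^3\big)+O(\varepsilon^4).
\]
By \eqref{eq:sdpi}, $\ls>\rho^2$ unless $\E u^3=\rho\,\E v^3$. Fix the marginals. The sources then correspond affinely to an open set of linear maps between the mean-zero subspaces of $L^2(P_Y)$ and $L^2(P_X)$, and $(\rho,u,v)$ is the top singular triple. Almost every linear map has a simple top singular value. A uniformly random rotation of the target space preserves Lebesgue measure on the space of all linear maps. It fixes $(\rho,v)$ and makes $u$ uniform on a sphere of dimension $|\cX|-2\ge1$. On that sphere $\E u^3$ is analytic, odd and not identically zero, so its level sets are null. Fubini's theorem finishes the proof.
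\end{proof}

\section{What survives: gain control and the cost in rate}\label{sec:positive}
Assumption \eqref{P} is not used in this section.

\subsection{One gain is enough}
The class \eqref{eq:add} allows new features and new noise at each budget, whereas \eqref{eq:factor} allows only new gains. This further restriction does not enlarge the gap.

\begin{theorem}[Gain-only control]\label{thm:gain}
Let $\cX$ be finite, and let the numbers $F(x)\in\R$, $x\in\cX$, be linearly independent over $\mathbb Q$. For every $\delta>0$ there are one real noise $\xi$ and gains $\alpha(\lambda)$ such that
\[
\Jl\big(\alpha(\lambda)F(X)+\xi\big)\le\Ja(\lambda)+\delta\qquad\text{for all }\lambda>0 .
\]
\end{theorem}
\begin{proof}
For $\lambda\ge1$ take $\alpha=0$. Assume $\lambda<1$.

\emph{Step 1 (one-hot features).} Given $T=f(X)+\xi$, let $N$ be independent and uniform on $\{1,\dots,L\}^{\cX}$. Put $T'=e_X+N\in\Z^\cX$ and $\Omega=\xi-N\cdot f$. Since $T=T'\cdot f+\Omega$, the pairs $(T',\Omega)$ and $(T',T)$ determine each other. Also $(N,\Omega)$ is independent of $(X,Y)$. Hence
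\[
H(Y|T',\Omega)\le H(Y|T),\qquad I(X;T'|\Omega)\le I(X;T)+I(X;T').
\]
The last term tends to zero as $L\to\infty$. Conditioning on $\Omega$ shows that $\Ja$ is already the infimum over compressors $e_X+N$ with finitely supported $N$. Their pairs $(I(X;T),H(Y|T))$ form a bounded set. Choose finitely many whose pairs form a $\delta/4$-net in the maximum norm. It remains to reproduce each of these pairs within $\delta/4$.

\emph{Step 2 (a common torus).} Add independent uniform noise on $[0,1)^\cX$ to each chosen compressor and rescale. This gives an equivalent compressor on $(\R/\Z)^\cX$ whose noise has a step density. Take the product of these tori and noises. We obtain one torus $(\R/\Z)^d$, one step density $g$, and finitely many feature maps $f_s$, each zero outside its own block, that realize the chosen pairs.

\emph{Step 3 (unwinding).} Choose $\omega\in\R^d$ so that all the numbers $F(x)\omega_i$ are rationally independent; only countably many hyperplanes are excluded. By Kronecker's theorem there is $\alpha_s$ with $\alpha_sF(x)\omega$ arbitrarily close to $f_s(x)$ modulo $1$, for all $x$ simultaneously. Both $H(X|T)$ and $H(Y|T)$ are integrals of continuous, $1$-homogeneous functions of the vector of conditional densities. By bounded convergence, we can fix $\alpha_s$ so that this change of features moves each by less than $\delta/8$.

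Give $\xi$ a density proportional to $g(t\omega)$ on $[0,S]$. Apart from end intervals of bounded length, $\alpha_sF(x)+\xi$ has density proportional to $g(t\omega-\alpha_sF(x)\omega)$ on $[0,S]$. The integrands above are Riemann integrable on the torus. By Weyl's equidistribution theorem, both conditional entropies converge to their torus values as $S\to\infty$. One large $S$ serves every $s$.
\end{proof}
With Proposition~\ref{prop:two}, this shows that one noise law and one gain solve the noisy XOR at all budgets, to any prescribed accuracy.

\subsection{Gaussian noise loses at most a constant factor}\label{sec:const}
Let $T$ be finite with $P_T>0$. Put $w(x,t)=P(t|x)/P_T(t)$ and
\begin{equation}\label{eq:phi}
\phi(w)=w\log w-w+1=(w-1)^2\int_0^1\frac{1-\tau}{1+\tau(w-1)}\,d\tau .
\end{equation}
Then $I(X;T)=\E_{P_X\otimes P_T}\phi(w)$ and $(w-1)^2\le2\max(w,1)\phi(w)$. A \emph{diluted sample} is a draw from $\frac12(P_{T|X}+P_T)$. A \emph{seed} $\Omega$ is a random variable independent of $(X,Y)$ and of the noise. We use the standard bound $I(X;f(X)+\xi)\le\frac12\E|f(X)|^2$ for standard Gaussian $\xi$.

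\begin{lemma}[Sampling through Gaussian noise]\label{lem:poisson}
For each $s>0$ there is a seeded finite-dimensional feature map $f_\Omega$ with $\frac12\E|f_\Omega(X)|^2\le35\,s\,I(X;T)$ and the following property. From $\Omega$ and $f_\Omega(X)+\xi$, with $\xi$ standard Gaussian, one can generate $N$ conditionally independent diluted samples, where $N$ is Poisson with mean $2s$ and independent of $(X,Y)$.
\end{lemma}
\begin{proof}
Take $J\ge1$ with $w\le2^{J+1}$, and let $c=1-\sum_{j=1}^J2^{-j-1}$. Define
\begin{align*}
m_0&=4,&\pi_0(w)&=\tfrac14\big(c+\min(w,2)\big),\\
m_j&=2^{j+1},&\pi_j(w)&=4^{-j-1}+2^{-j-1}\min\big((w-2^j)_+,2^j\big)\qquad(1\le j\le J).
\end{align*}
Then $\sum_jm_j\pi_j(w)=1+w$. The seed contains, for each $j$, a Poisson$(sm_j)$ number of coordinates, each marked with an independent $t\sim P_T$. Let $\mathsf q$ be the standard normal quantile function. A coordinate of type $(j,t)$ carries the feature $a_j(w(x,t))$, where $a_j(w)=\mathsf q(\pi_j(w))-\mathsf q(\pi_j(1))$. It \emph{fires} if its noisy value exceeds $-\mathsf q(\pi_j(1))$, which has probability $\pi_j(w(x,t))$. By Poisson thinning, given $X=x$ the marks that fire form a Poisson process of intensity $s(P_T+P_{T|X=x})$. Listed in random order, they are the required samples.

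For the energy, $\pi_0$ lies in $[1/8,3/4]$, where $\mathsf q'\le5$. So $m_0a_0^2\le\frac{25}4(\min(w,2)-1)^2$. For $j\ge1$, $a_j$ vanishes unless $w>2^j$, and the Gaussian tail bound gives
\[
0\le a_j\le\mathsf q(9/16)+\sqrt{(4j+2)\log2}\le\sqrt{5j}.
\]
If $w\le2$, it follows that $\sum_jm_ja_j^2\le25\phi(w)$. If $2^i<w\le2^{i+1}$ with $i\ge1$, then
\[
\sum_jm_ja_j^2\le\tfrac{25}4+20\big((i-1)2^i+1\big)\le70\,\phi(2^i)\le70\,\phi(w).
\]
Averaging gives $\E|f_\Omega(X)|^2\le70\,s\,I(X;T)$.
\end{proof}

\begin{lemma}[Relevance of diluted samples]\label{lem:dilute}
Let $\bar T_1,\bar T_2,\dots$ be conditionally independent diluted samples. Then $I(\bar T_1;Y)\ge I(T;Y)/8$. If $w\le M$ and $M^{16}I(X;T)\le2^{-32}$, then $I(\bar T_1,\dots,\bar T_{32};Y)\ge2I(T;Y)$.
\end{lemma}
\begin{proof}
The integral in \eqref{eq:phi} decreases in $w$, from $1$ at $w=0$ through $1/2$ at $w=1$. Hence $\phi((1+v)/2)\ge\phi(v)/8$ for all $v\ge0$. Taking $v=P(t|y)/P_T(t)$ proves the first claim.

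Let $\chi(x)^2=\frac14\E_{P_T}(w(x,T)-1)^2$. Then $\chi^2\le M$ and $\E\chi(X)^2\le MI(X;T)$, so $\E\chi(X)^j\le2^{-32}$ for $2\le j\le32$. Let $g\ge0$ have mean $1$ and variance $\sigma^2$ under $P_T$. The function $d(x)=\E[g(\bar T_1)|X=x]-1$ has mean zero and satisfies $|d|\le\sigma\chi$. By the binomial theorem,
\[
\E\prod_{i=1}^{32}g(\bar T_i)=\E(1+d(X))^{32}\le1+\max(\sigma^2,\sigma^{32})\le(1+\sigma^2)^{16}=(\E g^2)^{16}.
\]
By homogeneity, the inequality between the two ends holds for all $g\ge0$. Apply it to $g(t)=[P(\bar T_1=t|y)/P_T(t)]^{1/2}$, for which $\E g^2=1$. The Donsker--Varadhan inequality with test function $\sum_i\log g(\bar T_i)$, averaged over $y$, gives $I(\bar T_1,\dots,\bar T_{32};Y)\ge16I(\bar T_1;Y)$.
\end{proof}

\begin{corollary}[Collapse threshold]\label{cor:140}
For every source, $\lambda^+\ge\lambda^{\mathcal N}\ge\ls/140$.
\end{corollary}
\begin{proof}
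Finite quantization of $T$ does not increase the rate and approximates the relevance, so let $T$ be finite. Averaging over the seed in Lemma~\ref{lem:poisson} and using Lemma~\ref{lem:dilute},
$(1-e^{-2s})I(T;Y)/8\le\lambda^{\mathcal N}\cdot35\,s\,I(X;T)$.
Divide by $s$ and let $s\downarrow0$.
\end{proof}

The next theorem retains all of the relevance. We use the strong functional representation lemma \cite[Thm.~1]{li18}: if $I(X;T)<\infty$, then $T$ can be realized as a function of $X$ and an independent $W$ with $H(T|W)\le I+\log_2(I+1)+4$ bits, where $I=I(X;T)$ in bits. In nats this implies
\begin{equation}\label{eq:sfrl}
H(T|W)\le3I(X;T)+3 .
\end{equation}
This settles rates bounded away from zero. At low rates the additive constant must be removed.

\begin{theorem}[Constant factor]\label{thm:const}
There is an absolute constant $C$ such that, for every source and every $\lambda>0$,
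\[
\Js(\lambda)\le\Ja(\lambda)\le\Jn(\lambda)\le\Js(C\lambda).
\]
\end{theorem}
\begin{proof}
\emph{Step 1 (reduction).} Consider seeded outputs $O=(d_\Omega(X),f_\Omega(X)+\xi)$, where $d_\Omega$ takes finitely many values and $\xi$ is standard Gaussian. For a fixed seed, send $d_\Omega$ through one more Gaussian coordinate with a large gain. This does not increase the rate, and by Fano's inequality it loses arbitrarily little relevance. Hence $\Jn(\lambda)\le H(Y|O,\Omega)+\lambda I(X;O|\Omega)$. It therefore suffices to find, for each finite $T$ with $r=I(X;T)>0$, such an output with
\begin{equation}\label{eq:goal}
I(O,\Omega;Y)\ge I(T;Y),\qquad I(X;O|\Omega)\le Cr .
\end{equation}
Let $r_\star$ be a small absolute constant. For $r\ge r_\star$, use \eqref{eq:sfrl} with $\Omega=W$ and $f=0$. Assume $r<r_\star$ from now on. All implied constants are absolute.

\emph{Step 2 (removing large likelihood ratios).} Put $M=r^{-1/32}$ and define events of $(X,T)$ by
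\[
E_1=\{w>M\},\qquad E_2=E_1\cup\{P(E_1|X)>\tfrac12\},\qquad E=E_2\cup\{P(E_2|T)>\tfrac12\}.
\]
Each enlargement at most doubles the probability. Since $\phi(w)\ge w(\log w-1)$,
\[
\varepsilon:=P(E)\le\frac{4r}{\log M-1},\qquad\text{so}\qquad\varepsilon=O(r),\quad\hb(\varepsilon)=O(r),
\]
where $\hb$ is the binary entropy. If $(x,t)\notin E$, then $P(E|T=t)\le\frac12$ and $P(E|X=x)\le\frac12+M\varepsilon\le\frac34$. For the second bound, note that the outputs added in the last enlargement have $P_T$-measure at most $\varepsilon$, and that $w\le M$ outside $E_1$. The likelihood ratio of $(X,T)$ conditioned on $E^c$ is thus
\[
\frac{w(x,t)\,\mathbf 1_{E^c}(x,t)\,P(E^c)}{P(E^c|X=x)\,P(E^c|T=t)}\le8M .
\]
Let $\Theta=\mathbf 1_E$ and $r_i=I(X;T|\Theta=i)$, omitting the branch $i=1$ if $\varepsilon=0$. The chain $Y-X-T$ holds given $\Theta$, and
\[
(1-\varepsilon)r_0+\varepsilon r_1=I(X;T|\Theta)\le r+\hb(\varepsilon)=O(r).
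\]
In particular $(8M)^{16}r_0=O(\sqrt r)\le2^{-32}$ when $r_\star$ is small.

\emph{Step 3 (the compressor).} Realize $\Theta$ as $\mathbf 1\{V\le P(E|X)\}$ with a uniform seed $V$. This preserves the law of $(X,Y,\Theta)$. If $\Theta=1$, set $f=0$ and let $d$ be the functional representation \eqref{eq:sfrl} of the conditional channel, with seed $W$. If $\Theta=0$, let $d$ be a reserved symbol and let $f$ be the map of Lemma~\ref{lem:poisson} for the conditional law, with $s=32$. The three seeds are independent and together form $\Omega$. The rate satisfies
\[
I(X;O|\Omega)\le H(d|W)+\tfrac12\E|f|^2\le\hb(\varepsilon)+\varepsilon(3r_1+3)+35\cdot32\,(1-\varepsilon)r_0=O(r).
\]
The output reveals $\Theta$. Given $\Theta=1$ it contains an exact sample of the conditional channel. Given $\Theta=0$ it yields a Poisson$(64)$ number of diluted samples, which is at least $32$ with probability at least $\frac12$. By Lemma~\ref{lem:dilute} their relevance is at least $I(T;Y|\Theta=0)$. Hence
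\[
I(O,\Omega;Y)\ge I(\Theta;Y)+I(T;Y|\Theta)\ge I(T;Y),
\]
which proves \eqref{eq:goal}.
\end{proof}
On any finite grid of budgets, the feature maps can be concatenated into one $F$ and selected by a diagonal $0$--$1$ matrix $D(\beta)$. The bound of Theorem~\ref{thm:const} then holds, to any accuracy, for the factorization \eqref{eq:factor} with Gaussian noise.

\section{Conclusion}
The Gaussian factorization restricts the compressor in three ways: the noise is added, the noise is Gaussian, and the budget enters through gains. The first restriction alone rules out exact optimality for generic sources with positive posteriors and enough inputs, and it moves the collapse threshold. The two-valued posterior of the noisy XOR hides this effect. Once the noise law is free, gain-only control costs nothing more on finite inputs, and Gaussian noise is always within an absolute factor in rate.

The size of the loss is not determined here. The proofs of Theorems~\ref{thm:gap} and~\ref{thm:collapse} give no useful numerical gap, so they do not by themselves explain the collapse observed in training. The constant in Theorem~\ref{thm:const} is very large. Our rate is that of the sum $f(X)+\xi$ itself; a code obtained by thresholding the sum before its rate is measured is outside the class. Location--scale compressors $\mu(X)+\sigma(X)\odot\zeta$ with non-Gaussian $\zeta$ use transformations that do not commute, and whether they always approach the optimum remains open.

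\end{document}
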